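# Sharing a Privacy Constraint Among Many Decisions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many decisions, each concerning its own attribute, must share one limit on what is disclosed about a sensitive variable with $n$ values. The attributes are independent given that variable. We show that, as the number $N$ of decisions grows, the optimal payoff approaches that of the minimum-informative extension that ignores the attributes. The worst-case gap has exact order $\min\{1,\sqrt{(n/N)\log(2+N/n)}\}$. For a replicated decision problem under a single bound, the gap is either zero or asymptotic to $C/\sqrt N$, where $C$ is the value of a Gaussian coupling problem. With nonnegative payoffs, any number of decisions can retain a share $1/\sqrt n$ of their total stand-alone payoff, and this is tight within a factor of two.

## 1 Introduction

A personal record is seldom used only once. A lender, an insurer and an employer may each care about a different attribute, while all the attributes are correlated with the same protected characteristic. If the recipients can pool what they see, a limit on leakage must apply to their information taken together. Is the permission to leak used up as more decisions draw on it, or can all of them enjoy it at once?

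We study this question in the framework of Xu and Zhao (2025), where a privacy constraint is a set of permissible distributions of posteriors about a sensitive variable $\tilde\theta$. They decompose an undominated signal into two stages. The first, a *minimum-informative extension*, carries all the leakage. The second is conditionally privacy-preserving in the sense of Strack and Yang (2024). The same leakage usually has many extensions, and each decision maker wants the one tailored to her own attribute. One extension favors nobody, because it is generated from $\tilde\theta$ alone. We call it *blind*.

Theorem 1 shows that the blind extension delivers exactly the part of the value that survives sharing. It also determines the worst-case speed at which the rest disappears, including a logarithmic factor that cannot be removed. Theorem 2 fixes a decision problem and a single bound. If tailoring helps one decision maker at all, its total benefit to $N$ of them grows like $C\sqrt N$, and we identify $C$. Proposition 1 shows that sharing is always free only under constraints that permit a partition of the types to be revealed and nothing more.

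We then ask how much survives. Theorem 3 guarantees a share $1/\sqrt n$ of the stand-alone payoff under every constraint, however many decisions there are. The share can be as low as $2/(1+\sqrt n)$. Propositions 2–4 give the exact guarantee for each finitely supported single bound, and the sharp guarantees $e^{-\varepsilon}$ for inferential privacy and $1/2$ for posterior-mean privacy.

He, Sandomirskiy and Tamuz (2021) and Strack and Yang (2024) treat zero leakage, where our decisions do not compete. Wang et al. (2024) allow positive leakage with one binary variable of interest. The closest models with several tasks are those of Liu and Wang (2020) and Zamani, Oechtering and Skoglund (2022b). Their solutions concern independent components, each with its own secret, so that the problem is to allocate leakage across secrets. Here there is one secret, and the same leakage can serve every task. Zamani, Oechtering and Skoglund (2022a) use a particular blind disclosure, based on randomly revealing the secret, to bound the trade-off measured by mutual information. Pujol et al. (2021) study how analysts can share a differential privacy budget. To our knowledge, the cost of blindness and its role as the limit of sharing have not been studied.

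Section 2 sets up the model. Section 3 characterizes the value of a shared constraint, and Section 4 compares it with stand-alone values. Section 5 lists open questions. The Appendix contains the proofs.

## 2 Model

The sensitive variable $\tilde\theta$ takes values in a set $\Theta$ of $n\ge2$ *types* and has a full-support prior $p$. A *task* $(X,q,A,u)$ consists of a finite set $X$ of attribute values, conditional distributions $q=(q_\theta)_{\theta\in\Theta}$ on $X$, a finite action set $A$, and a payoff $u:A\times\Theta\times X\to[0,1]$. There are $N$ tasks $(X_i,q^i,A_i,u_i)$, and the state is $\omega=(\theta,x_1,\dots,x_N)$.

**Assumption 1.** The prior on states is $\mu_0(\omega)=p(\theta)\prod_i q^i_\theta(x_i)$.

A signal $\pi$ is a random variable jointly distributed with the state. Its realization $s$ induces a posterior $\nu_s\in\Delta(\Theta)$, whose distribution is $\langle\pi\rangle^\theta$. Let $\Gamma$ be the set of distributions on $\Delta(\Theta)$ with mean $p$, and let $\preceq$ be the Blackwell order. Under $\gamma\in\Gamma$, the distribution of the posterior given type $\theta$ is
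$$\gamma_\theta(d\nu):=\frac{\nu(\theta)}{p(\theta)}\,\gamma(d\nu).$$
A signal is *permissible* if $\langle\pi\rangle^\theta$ lies in a given *privacy-permissible set* $\mathcal P\subseteq\Gamma$. We keep the assumptions of Xu and Zhao (2025).

**Assumption 2.** $\mathcal P$ is nonempty, weakly closed, and a lower set for $\preceq$.

We call $\mathcal P=\{\gamma:\gamma\preceq\overline\gamma\}$ the *single bound* $\overline\gamma$. The payoff of a signal is
$$U(\pi):=\frac1N\sum_{i=1}^N\mathbb E\Big[\max_{a\in A_i}\mathbb E[u_i(a,\tilde\theta,\tilde x_i)\mid\pi]\Big].$$
The *shared value* $V$ is the supremum of $U$ over permissible signals. The *stand-alone value* $\overline V$ is the average of the values that the tasks would have if each were the only one. The *privacy-preserving value* $V^0$ is the shared value under $\mathcal P=\{\delta_p\}$.

### 2.1 Blind Disclosure

**Definition 1.** A joint signal $\pi_1\vee\pi_2$ is *blind* if $\pi_1$ is independent of the attributes given $\tilde\theta$, and $\pi_2$ is independent of $\tilde\theta$ given $\pi_1$. The *blind value* $V^b$ is the supremum of $U$ over permissible blind signals.

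The first stage extends each posterior $\nu$ to the single posterior $\nu(\theta)\prod_iq^i_\theta(x_i)$ about the state. It is therefore one of the minimum-informative extensions in Theorem 2 of Xu and Zhao (2025). The second stage may depend on the whole state. The four values satisfy
$$V^0\le V^b\le V\le\overline V.$$

For a task, let $T_\theta(\alpha,r_\theta)$ be the largest expectation of $u(a,\theta,x)$ over couplings of $\alpha\in\Delta(A)$ and $r_\theta\in\Delta(X)$. For $r=(r_\theta)_\theta$, put
$$W(\nu,r):=\max_{\alpha\in\Delta(A)}\sum_\theta\nu(\theta)\,T_\theta(\alpha,r_\theta).$$
This is the transport problem of Strack and Yang (2024), written in terms of the common distribution $\alpha$ of actions. We write $W_i$ for task $i$.

**Lemma 1.** The blind value is
$$V^b=\sup_{\gamma\in\mathcal P}\ \frac1N\sum_i\int W_i(\nu,q^i)\,\gamma(d\nu).$$
In particular, $V^0=\frac1N\sum_iW_i(p,q^i)$. Under a single bound, the supremum is attained at $\overline\gamma$.

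Once a blind first stage is fixed, each task is solved separately and imposes no cost on the others.

## 3 Characterization of the Shared Value

We begin with the constraints under which the tasks never compete. For a partition $\mathcal B$ of $\Theta$, let $\gamma^{\mathcal B}$ be the distribution of posteriors obtained by revealing the cell that contains $\tilde\theta$.

**Proposition 1.** $V=\overline V$ for every finite collection of tasks if and only if $\mathcal P$ is the single bound $\gamma^{\mathcal B}$ for some partition $\mathcal B$.

These are the constraints of conditional privacy preservation. Under any other constraint, some tasks lose from sharing. The next result says where the loss stops. Let
$$\psi(n,N):=\min\Big\{1,\ \sqrt{\tfrac nN\log\big(2+\tfrac Nn\big)}\Big\}.$$

**Theorem 1 (Convergence to the Blind Value).**

1. For every prior, privacy-permissible set and collection of $N$ tasks,
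$$0\le V-V^b\le2\,\psi(n,N).$$
2. There is a universal $c>0$ such that, for all $n\ge2$ and $N\ge1$, some prior, single bound and $N$ identical tasks satisfy
$$V-V^b\ge c\,\psi(n,N).$$

The bound does not involve the sizes of the attribute or action sets. When $N/n$ is large, little is lost by omitting the optimization over extensions, which live on an exponentially large state space.

The reason is that a posterior about $\tilde\theta$ can be rounded to a short message, and a short message cannot be strongly correlated with many independent attributes. Arguments of this kind appear in Al-Najjar and Smorodinsky (2000) and Russo and Zou (2016). Part 2 shows that the logarithm introduced by rounding is necessary, even with two types. A designer can use small differences between posteriors to select, among many fluctuations of the data, one that happens to be large.

Now fix a single bound $\overline\gamma$ and one task, and let $V_N$ be the shared value of $N$ copies of it. By Lemma 1, $V^b$ does not depend on $N$. Let $\underline q$ be the smallest positive number among the $q_\theta(x)$.

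Let $G_\theta$ be the centered Gaussian law on $\mathbb R^X$ with covariance $\operatorname{diag}(q_\theta)-q_\theta q_\theta^{\top}$. It is carried by the vectors that sum to zero and vanish outside the support of $q_\theta$. For a profile $h=(h_\theta)_\theta$ of such vectors, define
$$W'(\nu;h):=\lim_{t\downarrow0}\frac{W(\nu,q+th)-W(\nu,q)}t.$$
The limit exists because $W(\nu,\cdot)$ is concave and Lipschitz. A random pair $(\tilde\nu,\tilde h)$ is *$G$-admissible* if $\tilde\nu\sim\overline\gamma$ and
$$\mathbb E\big[\tilde\nu(\theta)\,\mathbf 1\{\tilde h_\theta\in\cdot\,\}\big]=p(\theta)\,G_\theta(\cdot)\quad\text{for every }\theta.\tag{1}$$

**Theorem 2 (Value of Tailoring the Extension).** For every $N\ge1$,
$$\frac{\underline q\,(V_1-V^b)^2}{\sqrt N}\ \le\ V_N-V^b\ \le\ \frac12\sqrt{\frac{|X|}N}.\tag{2}$$
Moreover,
$$\lim_{N\to\infty}\sqrt N\,(V_N-V^b)=C:=\sup\big\{\mathbb E\,W'(\tilde\nu;\tilde h):(\tilde\nu,\tilde h)\text{ is $G$-admissible}\big\}.$$
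Hence either $V_N=V^b$ for all $N$, or $C>0$.

Tailoring the first stage to one favored task gains $(V_1-V^b)/N$ per task. Whenever that gain is positive, tailoring it slightly to every task does better by a factor of order $\sqrt N$.

The difficulty in both lower bounds is that a tailored first stage makes the attributes dependent. Recommendations that separately add no leakage may then reveal $\tilde\theta$ through their correlation. The proofs therefore control the joint law of all $N$ recommendations.

**Example 1.** Let $\tilde\theta$ be a fair bit. Each attribute is a bit that equals $\tilde\theta$ with probability $3/4$, and each task pays $1$ for guessing its attribute. Let $\overline\gamma$ be the leakage from revealing one attribute, so that $V_1=1$. Identifying distributions on $X$ with probabilities of $x=1$, we have
$$W(\nu,r)=1-\min\{\nu(0),\nu(1)\}\,|r_1-r_0|.$$
Thus $V^0=3/4$ and $V^b=7/8$. Exactly half of the gain over perfect privacy can be shared without limit.

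On the support of $\overline\gamma$, $W'(\nu;h)=(h_0-h_1)/4$. Condition (1) says that, given type 1, $\tilde h_1$ is Gaussian with variance $3/16$. The misleading posterior has probability $1/4$ given that type but $1/2$ overall. So $\mathbb E\tilde h_1$ is minimized by matching that posterior with the lowest quartile, and type 0 is symmetric. With $\varphi$ and $\Phi$ the standard normal density and distribution function, this gives
$$V_N=\frac78+\frac{\varphi(\Phi^{-1}(3/4))}{2\sqrt{3N}}+o(N^{-1/2}).$$
The first stage misreports the type when the attributes agree with it unusually rarely.

## 4 Guaranteed Share of a Privacy-Permissible Set

**Definition 2.** The *guaranteed share* $\rho(\mathcal P)$ is the infimum of $V/\overline V$ over all finite collections of tasks with $\overline V>0$.

Replicating a collection changes neither $V^b$ nor $\overline V$. Theorem 1 therefore gives
$$\rho(\mathcal P)=\inf V^b/\overline V.\tag{3}$$

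**Theorem 3 (Square-Root Guarantee).** For every prior, privacy-permissible set and collection of tasks,
$$V^0\,V^b\ \ge\ \overline V^{\,2}/n.\tag{4}$$
Consequently $\rho(\mathcal P)\ge1/\sqrt n$. For each $n$, some single bound has $\rho(\mathcal P)\le2/(1+\sqrt n)$.

Perfect privacy may retain only a share $1/n$ of the stand-alone value. Inequality (4) says that the more damaging perfect privacy is, the larger the guarantee for blind disclosure. The last claim of the theorem comes from the following example.

**Example 2.** Let $p$ be uniform, and let $\overline\gamma$ reveal the type with probability $t$ and nothing otherwise. The attribute is a flag, raised with probability $t$ independently of the type. Passing pays $1/n$. Naming a type pays $1$ if it is correct and the flag is raised, and $0$ otherwise.

A stand-alone designer reveals the type exactly when the flag is raised, which earns the full-information payoff. An action independent of the type earns at most $1/n$. Lemma 1 then gives
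$$nV^0=1,\qquad nV^b=1+(n-1)t^2,\qquad n\overline V=1+(n-1)t.$$
At $t=1$, (4) is an equality. At $t=1/(1+\sqrt n)$, we get $V^b/\overline V=2/(1+\sqrt n)$.

**Remark 1.** Theorem 3 concerns levels of nonnegative payoffs. No positive guarantee holds for gains over perfect privacy, since $(V^b-V^0)/(\overline V-V^0)=t$ in Example 2.

### 4.1 Single-Bound Privacy

For a finitely supported bound, the infimum over all decision problems reduces to a finite concave program.

**Proposition 2.** Let $\mathcal P$ be a single bound $\overline\gamma$ with finite support $Z$. Then
$$\rho(\mathcal P)=\max_{K:Z\to\Delta(Z)}\ \ \min_{(\theta,z):\,\overline\gamma_\theta(z)>0}\ \ \sum_{y\in Z}\overline\gamma_\theta(y)\min\Big\{1,\frac{K(z\mid y)}{\overline\gamma_\theta(z)}\Big\}.$$

The program describes a forecaster who sees one draw $y$ from the permitted experiment. She must announce a distribution that covers the probability of each outcome $z$ of a second draw.

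### 4.2 Ex-Post Privacy

Under $\varepsilon$-inferential privacy (Ghosh and Kleinberg 2016; Wang et al. 2024), almost every posterior must satisfy
$$\frac{\nu(\theta)}{p(\theta)}\le e^\varepsilon\,\frac{\nu(\theta')}{p(\theta')}\quad\text{for all }\theta,\theta'.$$
Let $\mathcal P_\varepsilon$ be the resulting set.

**Proposition 3.** Under $\mathcal P_\varepsilon$, $V^0\ge e^{-\varepsilon}\overline V$. For fixed $\varepsilon$ and the uniform prior, $\rho(\mathcal P_\varepsilon)=e^{-\varepsilon}+O(n^{-1/3})$.

With many types, a shared inferential-privacy allowance thus guarantees asymptotically no more than perfect privacy does.

### 4.3 Posterior-Mean Privacy

Posterior-mean privacy (Xu and Zhao 2025) fixes a statistic $f:\Theta\to\mathbb R$ and a distribution $\overline\kappa$ with mean $\mathbb E_pf$. The law of the posterior mean of $f$ must be a mean-preserving contraction of $\overline\kappa$.

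**Proposition 4.** Every posterior-mean constraint has $\rho(\mathcal P)\ge1/2$. For each even $n$, some such constraint has $\rho(\mathcal P)\le1/2+1/n$.

## 5 Discussion and Future Work

The value of permitted leakage has two parts. The part $V^b-V^0$ comes from knowing something about the type, and any number of replicated decisions can use it. The part $\overline V-V^b$ comes from fitting the leakage to a particular task, and it vanishes per decision as the constraint is shared.

Some questions remain. The smallest guaranteed share with $n$ types lies between $1/\sqrt n$ and $2/(1+\sqrt n)$, and we have not determined it exactly. The constants in Theorem 1 are not optimized. Finally, without Assumption 1, tasks can compete even under perfect privacy. It would be useful to separate that conflict from the one studied here.

## A Appendix

Logarithms are natural. We write $D$ for relative entropy, $I$ for mutual information, $\|\cdot\|$ for half the $\ell^1$ norm, and $\|h\|_\nu:=\sum_\theta\nu(\theta)\|h_\theta\|$. We use three standard inequalities.

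- *Pinsker:* $\|M-Q\|\le\sqrt{D(M\|Q)/2}$.
- *Hoeffding:* if $Y$ has mean zero and lies in an interval of length $\ell$, then $\log\mathbb Ee^{tY}\le t^2\ell^2/8$.
- *Marton (1996):* if $Q$ is a product law on $X^N$, any law $M$ on $X^N$ can be coupled with $Q$ so that the expected fraction of unequal coordinates is at most $\sqrt{D(M\|Q)/(2N)}$.

Mixing couplings shows that $T_\theta$ is jointly concave. Gluing an optimal coupling to maximal couplings of the marginals gives
$$|T_\theta(\alpha,r_\theta)-T_\theta(\alpha',r'_\theta)|\le\|\alpha-\alpha'\|+\|r_\theta-r'_\theta\|.\tag{5}$$
Hence $W$ is continuous, convex in $\nu$, and concave and $1$-Lipschitz for $\|\cdot\|_\nu$ in $r$. All optimizers below solve continuous problems on compact finite-dimensional sets and can be chosen measurably.

We also use two facts about signals. First, a signal is independent of $\tilde\theta$ given its posterior $\nu_s$. Second, under a single bound we may assume $\langle\pi\rangle^\theta=\overline\gamma$ (Xu and Zhao 2025, Lemma 1). To see this, take a dilation $R$ from $\langle\pi\rangle^\theta$ to $\overline\gamma$. Given $s$ and the state, disclose in addition a draw $\nu$ from $\nu(\theta)R(d\nu\mid\nu_s)/\nu_s(\theta)$. The new posterior is $\nu$.

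### A.1 Proofs for Sections 2 and 3

**Proof of Lemma 1.** Condition on a realization of a blind first stage with posterior $\nu$. The action in task $i$ has the same law under every type, and $\tilde x_i$ has law $q^i_\theta$ under type $\theta$. So the task earns at most $W_i(\nu,q^i)$.

Conversely, given $\gamma\in\mathcal P$, draw $\nu\sim\gamma_\theta$ independently of the attributes and disclose it. Let $\alpha_i$ attain $W_i(\nu,q^i)$. Independently across $i$, draw $a_i$ given $x_i$ from an optimal coupling of $\alpha_i$ and $q^i_\theta$. By Assumption 1, the vector $(a_i)_i$ has law $\bigotimes_i\alpha_i$ given $(\nu,\theta)$, so disclosing it adds no leakage. This signal attains the bound. The claim about single bounds follows from convexity in $\nu$. ∎

**Proof of Proposition 1.** *"If".* Take a stand-alone signal for task $i$ with $\langle\pi\rangle^\theta=\gamma^{\mathcal B}$. Its posterior is almost surely $p$ conditioned on the cell of $\tilde\theta$, and so is a function of $\tilde\theta$. The signal is therefore blind, with its posterior as first stage. It earns at most $\int W_i(\nu,q^i)\,d\gamma^{\mathcal B}$. Lemma 1 gives $\overline V\le V^b$.

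*"Only if".* Let $(P_\theta)_\theta$ and $(P'_\theta)_\theta$ be permissible experiments about $\tilde\theta$ with finitely many outcomes. Use them as the attribute distributions of two tasks, each paying $1$ for guessing its attribute and $0$ otherwise. Then $\overline V=1$, so $V=1$.

By Assumption 2, it suffices to consider signals that recommend actions, and the permissible ones form a compact set. The value $1$ is therefore attained. Hence the product experiment $(P_\theta\otimes P'_\theta)_\theta$ is permissible.

Call $\theta$ and $\theta'$ equivalent if $P_\theta=P_{\theta'}$ for every permissible finite experiment, and let $\mathcal B$ be the resulting partition. Some finite product of permissible experiments separates all inequivalent pairs. Its powers are permissible, and by the law of large numbers their distributions of posteriors converge to $\gamma^{\mathcal B}$. Thus $\gamma^{\mathcal B}\in\mathcal P$.

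Finally, every binary coarsening of a given $\gamma\in\mathcal P$ is permissible. So $\gamma_\theta$ depends only on the cell of $\theta$, which means $\gamma\preceq\gamma^{\mathcal B}$. ∎

The next lemma builds a tailored signal on artificial attributes and then couples them to the real ones. The error affects only the payoff, and the privacy constraint holds exactly. Its bound on the divergence of a mixture is the second-moment calculation familiar from testing theory (Ingster and Suslina 2003).

**Lemma 2.** Consider $N$ copies of a task under a single bound $\overline\gamma$. Let $\nu\mapsto r^\nu\in\Delta(X)^\Theta$ be measurable, with $r^\nu_\theta\ll q_\theta$. Put
$$\chi_\theta(\nu,\nu'):=\sum_{x:\,q_\theta(x)>0}\frac{r^\nu_\theta(x)\,r^{\nu'}_\theta(x)}{q_\theta(x)}-1,\qquad \Lambda:=\max_\theta\log\iint(1+\chi_\theta)^N\,d\overline\gamma_\theta\,d\overline\gamma_\theta.$$
Then
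$$V_N\ge\int W(\nu,r^\nu)\,\overline\gamma(d\nu)-\sqrt{\Lambda/(2N)}.$$

*Proof.* Draw $\nu\sim\overline\gamma$ and then $\theta\sim\nu$. Let $\alpha^\nu$ attain $W(\nu,r^\nu)$. Draw $N$ independent pairs $(a_i,x'_i)$ from an optimal coupling of $\alpha^\nu$ and $r^\nu_\theta$. The law of $a=(a_i)_i$ given $(\nu,\theta)$ does not depend on $\theta$, so the posterior given $(\nu,a)$ is $\nu$.

Given $\theta$, the vector $x'$ has law $M_\theta=\int(r^\nu_\theta)^{\otimes N}\,d\overline\gamma_\theta$. With $Q_\theta=q_\theta^{\otimes N}$, Jensen's inequality gives
$$D(M_\theta\|Q_\theta)\le\log\sum_{x'}\frac{M_\theta(x')^2}{Q_\theta(x')}=\log\iint(1+\chi_\theta)^N\,d\overline\gamma_\theta\,d\overline\gamma_\theta\le\Lambda.$$
Draw $x$ given $(\theta,x')$ from Marton's coupling. Then $(\theta,x)\sim\mu_0$, so $(\nu,a)$ is a permissible signal. Replacing $x'$ by $x$ lowers the expected average payoff by at most $\sqrt{\Lambda/(2N)}$. ∎

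**Proof of Theorem 1.** *Part 1.* Fix a permissible signal and actions $a_i(s)$. Let $k=\lceil\sqrt{N/n}\,\rceil$ and
$$z=\big(\lfloor kn\,\nu_s(\theta)\rfloor\big)_{\theta\in\Theta}.$$
The entries of $z$ are nonnegative integers with sum at most $kn$. So $z$ takes at most $\binom{kn+n}{n}\le(e(k+1))^n$ values. The posterior $\nu_z=\mathbb E[\nu_s\mid z]$ has a law in $\mathcal P$, and $\|\nu_s-\nu_z\|\le1/(2k)$.

Fix a task $i$. Let $\alpha_z$ and $\alpha_{z\theta}$ be the laws of $a_i$ given $z$ and given $(z,\theta)$. Let $r^i_{z\theta}$ be the law of $\tilde x_i$ given $(z,\theta)$.

Conditionally on $z$, the sum $\sum_\theta\nu_z(\theta)\|\alpha_{z\theta}-\alpha_z\|$ is the total variation distance from the law of $(\tilde\theta,a_i)$ to the product of its marginals. It is at most the corresponding distance for $(\tilde\theta,s)$, which equals $\mathbb E[\|\nu_s-\nu_z\|\mid z]\le1/(2k)$. By (5) and Pinsker's inequality,
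$$\mathbb Eu_i\le\mathbb E\,T_\theta(\alpha_{z\theta},r^i_{z\theta})\le\mathbb E\,W_i(\nu_z,q^i)+\frac1{2k}+\sqrt{\tfrac12I(z;\tilde x_i\mid\tilde\theta)}.$$
By Assumption 1,
$$\sum_iI(z;\tilde x_i\mid\tilde\theta)\le I(z;\tilde x_1,\dots,\tilde x_N\mid\tilde\theta)\le n\,(1+\log(k+1)).$$
Averaging over $i$ and applying Lemma 1 gives
$$V-V^b\le\sqrt{\frac nN}\left(\frac12+\sqrt{\frac{1+\log(k+1)}2}\right).$$
Let $\ell=\log(2+N/n)$. Since $\log(k+1)\le\ell$ and $\ell\ge\log2$, the bracket is at most $2\sqrt\ell$. Also $V-V^b\le1$, which completes part 1.

*Part 2.* We proceed in four steps.

*(i) The instance.* Let $\Theta=\{0,\dots,d\}$ with $d=n-1$, and let $m\ge5000$ be an integer. Choose a maximal set $J\subset[1/4,3/4]^d$ whose distinct points satisfy $|v-w|^2\ge d/m$ in the Euclidean norm. The balls of radius $\sqrt{d/m}$ around its points cover the cube, and each has volume at most $(2\pi e/m)^{d/2}$. Hence
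$$|J|\ge\big(m/(8\pi e)\big)^{d/2}\ge m^{d/4}.$$

For $v\in J$, put $\nu_v(\theta)=v_\theta/d$ for $\theta\ge1$, and give the remaining mass to type 0. Then $\nu_v(0)\in[1/4,3/4]$. Let $\overline\gamma$ be uniform on these posteriors, and let $p$ be its mean. Since $\nu_v\le3\nu_w$ for all $v,w$, we have $\overline\gamma_\theta(\nu_v)\le3/|J|$.

Let $X=\{1,\dots,m\}^J$, with every $q_\theta$ uniform. Write $\mathbf e_v$ for the unit vector of coordinate $v$. An action is a triple $(v,y,b)\in J\times X\times\{0,1\}$ with $y+b\mathbf e_v\in X$. It *predicts* $x=y$ if $\theta=0$, and $x=y+b\mathbf e_v$ otherwise. Define
$$\hat u=2v_\theta\mathbf 1\{\theta\ne0\}-\frac{|v|^2}d+\frac bm-4\cdot\mathbf 1\{\text{the prediction is wrong}\}.$$
The payoff is $u=(\hat u+5)/7\in[0,1]$.

*(ii) The blind value.* Fix the posterior $\nu_w$. Suppose the action is independent of the type and the attribute is uniform under each type. The first two terms of $\hat u$ have expectation
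$$\frac{|w|^2-\mathbb E|v-w|^2}d\le\frac{|w|^2}d-\frac{\Pr(v\ne w)}m.$$

Let $\epsilon_0$ and $\epsilon_1$ be the probabilities of a wrong prediction given $\theta=0$ and given $\theta\ne0$. Both events have probability at least $1/4$, so the expected penalty is at least $\epsilon_0+\epsilon_1$.

The coordinate $x_w$ has the same mean under both events. Its predictions are $y_w$ and $y_w+b\mathbf 1\{v=w\}$, and a wrong prediction errs by less than $m$. Therefore $\Pr(b=1,v=w)\le m(\epsilon_0+\epsilon_1)$, and
$$\frac{\mathbb Eb}m\le\frac{\Pr(v\ne w)}m+\epsilon_0+\epsilon_1.$$
Adding the three estimates gives $\mathbb E\hat u\le|w|^2/d$.

*(iii) A tailored signal.* At $\nu_w$, take $v=w$ and $y$ uniform. Let $b=1$ with probability $4y_w(m-y_w)/m^2$. Let $r^{\nu_w}_\theta$ be the law of the prediction for type $\theta$, so that the prediction can always be made correct. Since $\mathbb Eb=\frac23(1-m^{-2})\ge\frac12$, step (ii) gives
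$$W(\nu_w,r^{\nu_w})\ge W(\nu_w,q)+\frac1{14m}.$$

The density of $r^{\nu_w}_\theta$ with respect to $q_\theta$ is $1$ for $\theta=0$. For the other types it is $1+4(2x_w-m-1)/m^2$. The coordinates of $x$ are independent under $q_\theta$, so $\chi_\theta(\nu_v,\nu_w)=0$ for $v\ne w$, while $\chi_\theta(\nu_w,\nu_w)\le16/m^2$. It follows that
$$e^\Lambda\le1+3e^{16N/m^2}/|J|.$$
If $64N\le d\,m^2\log m$, the right side is at most $4$. Lemma 2 then yields
$$V_N-V^b\ge\frac1{14m}-\frac1{\sqrt N}.\tag{6}$$

*(iv) Parameters.* Put $t=N/d$. For $t\ge t_0$, where $t_0$ is a sufficiently large universal integer, take $m=\lceil16\sqrt{t/\log t}\,\rceil$. Then $m\ge5000$ and $\log m\ge\frac14\log t$, so (6) applies. Since $N\ge t$, increasing $t_0$ if necessary makes its right side at least $\frac1{500}\sqrt{(\log t)/t}$. Since $N/n\le t\le2N/n$, this is at least $\psi(n,N)/1000$.

It remains to treat $N<t_0d$. The sequence $V_N$ is nonincreasing: given a signal for $N+1$ copies, drop the task with the lowest expected payoff and regard its attribute as randomization. So the instance built for $t_0d$ copies has $V_N-V^b\ge\frac1{500}\sqrt{(\log t_0)/t_0}$. This suffices because $\psi\le1$. ∎

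**Proof of Theorem 2.** *Lower bound in (2).* Take a signal for one copy with $\langle\pi\rangle^\theta=\overline\gamma$ and payoff $V^b+g$, where $g>0$. If there is none, the claim is trivial. Let $r^\nu_\theta$ be the law of the attribute given $\theta$ and $\nu_s=\nu$, with $r^\nu_\theta=q_\theta$ when $\nu(\theta)=0$. Given $\nu_s$, the action is independent of the type. Hence
$$\int W(\nu,r^\nu)\,d\overline\gamma\ge V^b+g,\qquad\int r^\nu_\theta\,d\overline\gamma_\theta=q_\theta.$$
The associated $\chi_\theta$ has mean zero under $\overline\gamma_\theta\otimes\overline\gamma_\theta$ and takes values in $[-1,1/\underline q-1]$.

Apply Lemma 2 to $(1-\eta)q+\eta r^\nu$, where $\eta\in[0,1]$. By concavity, the integral of $W$ is at least $V^b+\eta g$. The new kernel is $\eta^2\chi_\theta$. Since $(1+\eta^2\chi_\theta)^N\le e^{N\eta^2\chi_\theta}$, Hoeffding's inequality gives $\Lambda\le N^2\eta^4/(8\underline q^2)$. Therefore
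$$V_N-V^b\ge\eta g-\frac{\sqrt N\,\eta^2}{4\underline q}.$$
As $g>0$, some $q_\theta$ is nondegenerate, so $\underline q\le1/2$. We may thus take $\eta=2\underline qg/\sqrt N$, which gives $\underline qg^2/\sqrt N$. Now let $g$ approach $V_1-V^b$.

*Reduction to empirical distributions.* Let $\hat q$ be the empirical distribution of the $N$ attributes, and let $G^N_\theta$ be the law of $\sqrt N(\hat q-q_\theta)$ given $\theta$. Define $G^N$-admissibility as in (1). Components $h_\theta$ with $\nu(\theta)=0$ play no role, and we always set them to zero. Put
$$F_N(\nu,h):=\sqrt N\,\big[W(\nu,q+h/\sqrt N)-W(\nu,q)\big].$$
Let $C_N$ be the supremum of $\mathbb EF_N$ over $G^N$-admissible pairs. We claim that
$$C_N-|A|/\sqrt N\le\sqrt N\,(V_N-V^b)\le C_N.\tag{7}$$

For the right inequality, take a signal with $\langle\pi\rangle^\theta=\overline\gamma$. Let $\hat\alpha_s$ be the empirical distribution of the actions chosen at $s$. The realized average payoff is at most $T_\theta(\hat\alpha_s,\hat q)$. Given $s$, draw each $\tilde h_\theta$ from the law of $\sqrt N(\hat q-q_\theta)$ given $(s,\theta)$. Then $(\nu_s,\tilde h)$ is $G^N$-admissible, and
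$$U(\pi)\le\mathbb E\sum_\theta\nu_s(\theta)\,T_\theta(\hat\alpha_s,q_\theta+\tilde h_\theta/\sqrt N)\le\mathbb E\,W(\nu_s,q+\tilde h/\sqrt N).$$

For the left inequality, draw a $G^N$-admissible pair $(\nu,h)$ and put $r=q+h/\sqrt N$. Round a maximizer in $W(\nu,r)$ to a distribution $\hat\alpha$ with entries in $\frac1N\mathbb Z$, moving it by at most $|A|/N$. Then draw $\theta\sim\nu$.

Both marginals in the transportation problem $T_\theta(\hat\alpha,r_\theta)$ have entries in $\frac1N\mathbb Z$. By integrality of transportation polytopes, some optimal coupling is the empirical distribution of $N$ pairs $(a_i,x_i)$. List these pairs in uniformly random order.

Given $\theta$, the vector $x$ is exchangeable, and by (1) its counts are multinomial. So it has law $q_\theta^{\otimes N}$. Given $(\nu,h,\theta)$, the vector $a$ is uniform among sequences with empirical distribution $\hat\alpha$, whatever $\theta$ is. Thus $(\nu,a)$ is a signal with posterior $\nu$. By (5), it earns at least $\mathbb EW(\nu,r)-|A|/N$. This proves (7).

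*Upper bound in (2).* Since $|F_N(\nu,h)|\le\|h\|_\nu$, condition (1) gives
$$C_N\le\sum_\theta p(\theta)\cdot\frac12\sum_x\sqrt{q_\theta(x)}\le\frac12\sqrt{|X|}.$$

*The limit.* Let $\delta_N$ be the largest, over $\theta$, of the 1-Wasserstein distances between $G^N_\theta$ and $G_\theta$ for the norm $\|\cdot\|$. The central limit theorem and bounded second moments give $\delta_N\to0$.

Pass each component of $\tilde h$ through an optimal coupling of these two laws, using fresh randomness. This turns a $G$-admissible pair $(\tilde\nu,\tilde h)$ into a $G^N$-admissible pair $(\tilde\nu,\tilde h^N)$, and conversely. In either direction, $\mathbb E\|\tilde h^N-\tilde h\|_{\tilde\nu}\le\delta_N$.

By concavity $F_N\le W'$, and $W'(\nu;\cdot)$ is $1$-Lipschitz for $\|\cdot\|_\nu$. Hence $C_N\le C+\delta_N$.

Conversely, fix a $G$-admissible pair. Almost surely, $F_N(\tilde\nu,\tilde h)$ is defined for large $N$ and converges to $W'(\tilde\nu;\tilde h)$. By the Lipschitz bound, $F_N(\tilde\nu,\tilde h^N)$ has the same limit in probability. It is uniformly integrable, since it is bounded in absolute value by $\|\tilde h^N\|_{\tilde\nu}$, which converges in $L^1$. So $\liminf C_N\ge C$, and (7) gives the limit.

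Finally, if $V_1=V^b$, then $V^b\le V_N\le V_1$ forces $V_N=V^b$. Otherwise (2) gives $C>0$. ∎

### A.2 Proofs for Section 4

**Lemma 3.** Suppose a recommendation $\tilde a$ for a task has law $P_\theta$ given $\theta$, and let $c_\theta(a)=\mathbb E[u\,\mathbf 1\{\tilde a=a\}\mid\theta]$. Then for every $\alpha\in\Delta(A)$,
$$T_\theta(\alpha,q_\theta)\ge\sum_{a:\,P_\theta(a)>0}\min\Big\{1,\frac{\alpha(a)}{P_\theta(a)}\Big\}\,c_\theta(a).$$

*Proof.* In the joint law of $(\tilde a,\tilde x)$ given $\theta$, multiply row $a$ by the displayed minimum. The resulting measure has marginals below $\alpha$ and $q_\theta$, so it can be completed to a coupling of them. The added mass earns a nonnegative payoff. ∎

**Proof of Theorem 3.** Assume $\overline V>0$. For each task $i$, choose a permissible stand-alone recommendation, with law $P^i_\theta$ given $\theta$. Let
$$w_\theta=\frac{p(\theta)}N\sum_i\mathbb E[u_i\mid\theta].$$
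We can make $\sum_\theta w_\theta$ positive and arbitrarily close to $\overline V$. Define
$$L_i=\sum_{a\in A_i}\max_\theta\,w_\theta P^i_\theta(a),\qquad L=L_j=\max_iL_i.$$
Note that $L_i\ge w_\theta$ for all $i$ and $\theta$. The sum $L_i$ is a weighted form of the normalizer of Shtarkov (1987). It is also the value of a guessing problem, as in the theory of maximal leakage (Issa, Wagner and Kamath 2020). We use each description once.

First let $\alpha_i(a)=\max_\theta w_\theta P^i_\theta(a)/L_i$. Then $\alpha_i\ge(w_\theta/L)P^i_\theta$ for every $\theta$, and $w_\theta/L\le1$. Lemmas 1 and 3 give
$$V^0\ge\sum_\theta w_\theta^2/L.$$

Next draw $y\sim P^j_\theta$ from the type alone. This is a permissible blind first stage. Let $\hat\theta(y)$ maximize $w_\theta P^j_\theta(y)$ over $\theta$, and after $y$ use the action distribution $P^i_{\hat\theta(y)}$ in task $i$. Conditionally on $\hat\theta(y)=\theta$, every task can earn the payoff that its stand-alone recommendation earns under type $\theta$. Therefore
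$$V^b\ge\sum_\theta w_\theta\,P^j_\theta\big(\hat\theta(y)=\theta\big)=L.$$

Multiplying the two bounds gives
$$V^0V^b\ge\sum_\theta w_\theta^2\ge\frac1n\Big(\sum_\theta w_\theta\Big)^2,$$
which proves (4). Since $V\ge V^b\ge V^0$, it follows that $V\ge\overline V/\sqrt n$. Example 2 and (3) give the last claim. ∎

**Proof of Proposition 2.** Write $g_{\theta z}(K)$ for the sum over $y$ in the statement, and $\rho^*$ for the max–min. Under a single bound, both $V^b$ and $\overline V$ are averages over tasks. So it suffices to consider one task in (3).

Take a signal with $\langle\pi\rangle^\theta=\overline\gamma$, and attach its posterior $z$ to the action as a payoff-irrelevant label. The labeled action has law $\overline\gamma_\theta(z)\beta(a\mid z)$ given $\theta$, where $\beta$ does not depend on $\theta$. After a blind draw $y\sim\overline\gamma_\theta$, use the distribution $K(z\mid y)\beta(a\mid z)$. By Lemma 3, this earns at least
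$$\sum_{\theta,z,a}p(\theta)\,c_\theta(z,a)\,g_{\theta z}(K).$$
Choosing an optimal $K$ gives $V^b\ge\rho^*\overline V$.

Conversely, each $g_{\theta z}$ is continuous and concave in $K$. By the minimax theorem, some probability vector $\lambda$ on the pairs with $\overline\gamma_\theta(z)>0$ satisfies $\max_K\sum\lambda_{\theta z}g_{\theta z}(K)=\rho^*$. Take $X=A=Z$ and $q_\theta=\overline\gamma_\theta$. Let
$$u(a,\theta,x)=\zeta\,\mathbf 1\{a=x\}\,\frac{\lambda_{\theta x}}{p(\theta)\,\overline\gamma_\theta(x)}$$
on those pairs and $u=0$ elsewhere, with $\zeta>0$ small enough that $u\le1$.

Revealing $x$ is permissible, so $\overline V=\zeta$. A coupling of $\alpha$ and $q_\theta$ puts mass at most $\min\{\alpha(z),\overline\gamma_\theta(z)\}$ on $(z,z)$. Lemma 1 therefore gives
$$V^b\le\zeta\max_K\sum\lambda_{\theta z}\,g_{\theta z}(K)=\zeta\rho^*.\qquad∎$$

**Proof of Proposition 3.** A permissible recommendation satisfies $P_{\theta_0}\ge e^{-\varepsilon}P_\theta$ for all types $\theta_0,\theta$. Applying Lemma 3 with $\alpha=P_{\theta_0}$ in each task gives $V^0\ge e^{-\varepsilon}\overline V$.

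For the upper bound on $\rho$, let $X=A$ be the set of subsets of $\Theta$. Let $Q$ be the law of a subset that contains each type independently with probability $\delta=n^{-1/3}$. Put $B=1+\delta(e^\varepsilon-1)$ and
$$q_\theta(x)=Q(x)\,e^{\varepsilon\mathbf 1\{\theta\in x\}}/B,\qquad u(a,\theta,x)=\mathbf 1\{a=x,\ \theta\in x\}.$$
Revealing $x$ is permissible, so $\overline V=\delta e^\varepsilon/B$.

Under the uniform prior, a permissible posterior has $\nu(\theta)\le e^\varepsilon/n$. Under $Q$, the mass $\nu(x)=\sum_{\theta\in x}\nu(\theta)$ thus has mean $\delta$ and variance at most $\delta e^\varepsilon/n$. Consequently
$$W(\nu,q)\le\max_\alpha\sum_x\nu(x)\min\{\alpha(x),e^\varepsilon Q(x)\}\le\delta+e^\varepsilon\,\mathbb E_Q|\nu(x)-\delta|\le\delta+e^{3\varepsilon/2}\sqrt{\delta/n}.$$
Hence $V^b/\overline V\le e^{-\varepsilon}B\,(1+e^{3\varepsilon/2}n^{-1/3})$, and (3) completes the proof. ∎

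**Proof of Proposition 4.** Each extreme point of the polytope $\{\nu\in\Delta(\Theta):\mathbb E_\nu f=\mathbb E_pf\}$ charges at most two types. Write $p$ as a mixture $\gamma$ of these points. The posterior mean of $f$ is then constant, so $\gamma$ is permissible.

For a given task, let $m_\theta=\max_\alpha T_\theta(\alpha,q_\theta)$ be the full-information payoff under type $\theta$. On the support of $\gamma$,
$$W(\nu,q)\ge\max_\theta\nu(\theta)\,m_\theta\ge\tfrac12\sum_\theta\nu(\theta)\,m_\theta.$$
By Lemma 1, $V^b$ is at least half the full-information value, and so at least $\overline V/2$.

For the upper bound, let $n=2k$ and let $p$ be uniform. Let $f$ be the indicator of one half of $\Theta$, and let $\overline\kappa=\delta_{1/2}$. The attribute is the unordered pair formed by $\theta$ and a uniformly drawn type from the other half. The task pays $1$ for guessing the pair. Revealing the pair is permissible, so $\overline V=1$.

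For any $\alpha$,
$$T_\theta(\alpha,q_\theta)\le d_\theta:=\sum_{x\ni\theta}\min\{\alpha(x),1/k\}.$$
Two types in opposite halves belong to exactly one common pair, so $d_\theta+d_{\theta'}\le1+1/k$ for such types. Every permissible posterior gives each half probability $1/2$. Hence $W(\nu,q)\le(1+1/k)/2=1/2+1/n$, and (3) completes the proof. ∎
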